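# A short proof of the Frieze–Vera theorem on randomly colouring locally sparse graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\alpha\approx1.763$ be the root of $\alpha=e^{1/\alpha}$ and fix a small $\epsilon>0$. Frieze and Vera showed that Glauber dynamics on the $q$-colourings of an $n$-vertex graph of maximum degree $\Delta\ge c_1(\epsilon)\ln n$ mixes in $O(n\ln n)$ steps, provided that $q\ge(\alpha+\epsilon)\Delta$ and every neighbourhood induces a graph of average degree at most $\epsilon^2\Delta/10$. We give a short, self-contained proof, which allows average degree up to $\epsilon\Delta/10$. It needs no martingale, auxiliary recolouring process or concentration inequality. We estimate the probability that one colour is missing from a neighbourhood, and turn this into an exponential tail bound by deleting colour classes.

**Keywords:** Graph Colourings, Glauber Dynamics, Coupling

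## 1 Introduction

A basic test for the Markov Chain Monte Carlo method is to sample almost uniformly from the set $\mathcal Q$ of proper $q$-colourings of a graph $G=(V,E)$ with $n$ vertices and maximum degree $\Delta$. The simplest chain for this task is the heat bath *Glauber dynamics*. One step picks a uniformly random vertex and gives it a uniformly random colour among those absent from its neighbourhood. Jerrum [8] proved rapid mixing for $q>2\Delta$, and Vigoda [11] for $q>11\Delta/6$.

Dyer and Frieze [2] reached $q\ge(\alpha+\epsilon)\Delta$, where $\alpha=e^{1/\alpha}\approx1.763$, for graphs with $\Delta=\Omega(\ln n)$ and girth $\Omega(\ln\Delta)$. Hayes and Vigoda [5] showed that the girth condition can be weakened to the absence of triangles, by coupling with a stationary copy of the chain. Frieze and Vera [3] extended this to locally sparse graphs. Much more is now known. Boban et al. [1] prove $O(n\ln n)$ mixing for all graphs with $q\ge(1+\epsilon)\Delta$ and $\Delta\ge\Delta_0(\epsilon)$; see also Halldórsson and Trehan [4]. These results contain the theorem of [3], but their proofs run to dozens of pages and go through the tensorisation of entropy.

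Our purpose is to prove the theorem of [3] as simply as we can. Call $G$ *$\gamma$-locally sparse* if each neighbourhood $N(v)$ induces a graph of average degree at most $\gamma$.

**Theorem 1.1** *Let $0<\epsilon\le1$ and $q\ge(\alpha+\epsilon)\Delta$. Let $G$ be a $\gamma$-locally sparse graph on $n\ge2$ vertices, with $\gamma\le\epsilon\Delta/10$ and $\Delta\ge100\,\epsilon^{-2}\ln n$. Then, from any proper initial colouring and for any $T\ge20\,\epsilon^{-1}n\ln n$, the Glauber dynamics after $T$ steps is within variation distance $2/n<e^{-1}$ of the uniform distribution on $\mathcal Q$.*

Since $\epsilon^2\le\epsilon$, this contains Theorem 1.1 of [3], with the explicit constant $c_1=100\,\epsilon^{-2}$.

As in [3] and [5], the work lies in showing that, in a random colouring, a vertex is very unlikely to have few available colours. For triangle-free graphs, [5] uses the conditional independence of the neighbours' colours and a concentration inequality for Lipschitz functions. To cope with triangles, [3] discards the neighbours of high local degree, recolours the others in turn, and applies the Azuma–Hoeffding inequality. The martingale increments are bounded by a second coupling and a paths of disagreement argument.

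We replace all of this by one observation: deleting a colour class from a uniformly random colouring leaves a uniformly random colouring of an induced subgraph, with one colour fewer. So an estimate for a single colour can be applied repeatedly, to show that the colours $1,\dots,k$ are unlikely all to appear on $N(v)$. By the symmetry of the colours, this is already a tail bound.

The coupling in Section 2 is that of Jerrum [8] and Hayes and Vigoda [5]. The averaging over colours in Lemma 3.1 is due to Dyer and Frieze [2], and Hurley and Pirot [6] give related bounds on expectations in locally sparse graphs. Bounding a tail through the probability that $k$ given events all occur is a standard device [7, 10], which Molloy [9] applies to the colours on an independently recoloured neighbourhood. Closest in spirit is [6], where repeated use of a first moment bound gives concentration for the number of neighbours with short lists. Our contribution is the argument by deletion of colour classes in Lemma 3.2, which we have not seen used for this purpose.

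## 2 Preliminaries

We assume the hypotheses of Theorem 1.1 throughout and put $\delta=\epsilon/10$. Note that $n>\Delta\ge40/\epsilon$. For a colouring $X$ and a vertex $v$, write
$$A(X,v)=[q]\setminus X(N(v)),\qquad a(X,v)=|A(X,v)|$$
for the set of colours available at $v$ and its size. In Section 3 we prove that if $Y$ is uniform on $\mathcal Q$, then for every $v\in V$,
$$\Pr\big(a(Y,v)\le\Delta/(1-\delta)\big)\le n^{-4}.\tag{1}$$
We first deduce the theorem from (1).

Run two copies $X_t,Y_t$ of the dynamics, with $X_0\in\mathcal Q$ arbitrary and $Y_0$ uniform. The transition matrix is symmetric, so every $Y_t$ is uniform. At each step both copies update the same vertex, and the two new colours are maximally coupled.

Suppose that $v$ is updated at step $t+1$. Let $A=A(X_t,v)$ and $B=A(Y_t,v)$, and let $D$ be the number of neighbours of $v$ at which $X_t$ and $Y_t$ differ. Each colour in $A\setminus B$ is the $Y_t$-colour of such a neighbour. So $|A\setminus B|\le D$, and likewise $|B\setminus A|\le D$. The new colours therefore differ with probability
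$$1-\frac{|A\cap B|}{\max\{|A|,|B|\}}=\frac{\max\{|A\setminus B|,|B\setminus A|\}}{\max\{|A|,|B|\}}\le\frac{D}{a(Y_t,v)}.$$
This is at most $(1-\delta)D/\Delta$ unless the event in (1) occurs for $Y_t$.

Let $p_t=\max_{v}\Pr(X_t(v)\ne Y_t(v))$, so that $\mathbf E(D)\le\Delta p_t$. Each vertex is updated with probability $1/n$, independently of $(X_t,Y_t)$. Hence
$$p_{t+1}\le\Big(1-\frac1n\Big)p_t+\frac1n\Big((1-\delta)p_t+n^{-4}\Big)=\Big(1-\frac\delta n\Big)p_t+n^{-5}.$$
For $T\ge2\delta^{-1}n\ln n$ this gives $p_T\le e^{-\delta T/n}+\delta^{-1}n^{-4}\le2n^{-2}$. The variation distance from uniform is at most $\Pr(X_T\neq Y_T)\le np_T\le2/n$, which proves Theorem 1.1. □

## 3 The number of available colours

Fix $v\in V$. We begin with a single colour.

**Lemma 3.1** *Let $F$ be an induced subgraph of $G$, and let $\sigma$ be a uniformly random proper colouring of $F$ from a set of $r\ge\alpha(1+\epsilon/4)\Delta$ colours. Then each colour is missing from $N=N(v)\cap V(F)$ with probability at least $1/\alpha$.*

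**Proof** Condition on the colouring of $F-N$, and let $P_c$ be the conditional probability that colour $c$ is missing from $N$. By symmetry, all colours have the same unconditional probability of being missing. So it suffices to show that $\frac1r\sum_cP_c\ge1/\alpha$.

For $w\in N$, let $d_w$ be its number of neighbours in $N$, and let $L_w$ be the set of colours not used on its neighbours in $F-N$. Then
$$m_w:=|L_w|-d_w\ge r-\Delta,\qquad\sum_{w\in N}d_w\le\gamma\Delta.$$
Whatever the colours of the other vertices, $\sigma(w)$ is uniform on a subset of $L_w$ of size at least $m_w$. So it equals $c$ with probability at most $1/m_w$, and never does if $c\notin L_w$. Revealing the colours on $N$ one at a time, and using $1-1/m\ge e^{-1/(m-1)}$, we obtain
$$P_c\ge\prod_{w:\,c\in L_w}\Big(1-\frac1{m_w}\Big)\ge e^{-s_c},\qquad\text{where }s_c=\sum_{w:\,c\in L_w}\frac1{m_w-1}.$$
Since $\Delta\ge40/\epsilon$, we have $\gamma+1\le\epsilon\Delta/8$ and $m_w-1\ge\Delta/2$. Therefore
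$$\sum_cs_c=\sum_{w\in N}\frac{|L_w|}{m_w-1}=\sum_{w\in N}\Big(1+\frac{d_w+1}{m_w-1}\Big)\le\Delta+\frac{(\gamma+1)\Delta}{\Delta/2}\le\Big(1+\frac\epsilon4\Big)\Delta\le\frac r\alpha.$$
By convexity, $\frac1r\sum_ce^{-s_c}\ge e^{-1/\alpha}=1/\alpha$. □

The next lemma gives (1), because $\Delta\ge100\,\epsilon^{-2}\ln n$.

**Lemma 3.2** *If $Y$ is uniform on $\mathcal Q$, then $\Pr\big(a(Y,v)\le\Delta/(1-\delta)\big)\le e^{-\epsilon^2\Delta/25}$.*

**Proof** Let $k=\lceil\epsilon\Delta/2\rceil$. For $0\le i<k$ we have
$$q-i\ge\Big(\alpha+\frac\epsilon2\Big)\Delta\ge\alpha\Big(1+\frac\epsilon4\Big)\Delta\ge\frac{\alpha\Delta}{(1-\delta)^2},\tag{2}$$
using $\alpha<2$ and $(1+5\delta/2)(1-\delta)^2\ge1+\delta/2-4\delta^2\ge1$. Let $\mathcal E_i$ be the event that all of the colours $1,\dots,i$ appear on $N(v)$. We estimate $\Pr(\mathcal E_k)$ in two ways.

First, for $0\le i<k$, condition on the colour classes $Y^{-1}(1),\dots,Y^{-1}(i)$. They determine whether $\mathcal E_i$ occurs. The rest of $Y$ is a uniformly random proper colouring of the subgraph induced by the remaining vertices, from the remaining $q-i$ colours. By (2) and Lemma 3.1, colour $i+1$ appears on $N(v)$ with conditional probability at most $1-1/\alpha$. Hence
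$$\Pr(\mathcal E_k)\le(1-1/\alpha)^k.\tag{3}$$

Second, condition instead on $a(Y,v)=a$, where $a\le\Delta/(1-\delta)$. Permuting the colours does not change the distribution of $Y$, so $A(Y,v)$ is now a uniformly random $a$-subset of $[q]$. The event $\mathcal E_k$ says that this subset avoids $1,\dots,k$. By (2) and $\alpha<2$,
$$\Pr(\mathcal E_k\mid a(Y,v)=a)=\prod_{i=0}^{k-1}\Big(1-\frac a{q-i}\Big)\ge\Big(1-\frac{1-\delta}\alpha\Big)^k\ge(1-1/\alpha)^k(1+\delta)^k.\tag{4}$$

Comparing (3) and (4) gives
$$\Pr\big(a(Y,v)\le\Delta/(1-\delta)\big)\le(1+\delta)^{-k}\le e^{-\epsilon^2\Delta/25},$$
since $\ln(1+\delta)\ge4\delta/5=2\epsilon/25$ and $k\ge\epsilon\Delta/2$. □
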